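# A parameterization of log-concave hierarchical models with a universal spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of a Gibbs sampler for a hierarchical model depends on how the latent variables are parameterized. The centered and non-centered forms can both be arbitrarily slow, and the known remedies have uniform guarantees only for Gaussian models. We construct one parameterization that works for every jointly log-concave two-level model. It has no tuning parameters and is computed from minima and level sets, without integration. Its two-block Gibbs sampler has spectral gap at least $1/3$ when each group has one latent variable, and at least $1/(12k+3)$ when each has up to $k$. These bounds hold for any data, any number of groups and any number of global parameters, with no smoothness or strong convexity. We also show that partial non-centering, interweaving and location-scale Metropolis moves admit no such guarantee.

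## 1 INTRODUCTION

**Background** Samplers for hierarchical models usually alternate between global parameters and local latent variables. Holding the latent variables fixed during the global update, called centering, works when the data are informative (Gelfand et al., 1995). Holding their prior noise fixed, called non-centering, works when the data are weak (Papaspiliopoulos et al., 2003, 2007). The same choice arises in deep latent variable models (Kingma and Welling, 2014) and in probabilistic programming (Gorinova et al., 2020).

Two remedies are in wide use. One interweaves the two forms (Yu and Meng, 2011). The other interpolates between them by a data-dependent change of location and scale (Christensen et al., 2006; Tan, 2021), which removes all dependence in Gaussian models. For non-Gaussian models, existing convergence results are qualitative, are asymptotic, or depend on a condition number. This leaves open whether any parameterization that avoids integrating out the latent variables is uniformly efficient over a broad non-Gaussian class.

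**General Framework** We consider two-level models with a jointly log-concave posterior. The groups may differ arbitrarily, and the likelihoods may have kinks and hard constraints. During the global update, we hold fixed a pair of complementary heights under each latent conditional density, measured relative to its maximum. We show that these heights carry at most twice as much information about the global parameters as the data do. The Brascamp–Lieb inequality converts this into a spectral gap.

**Contribution** We answer the question above for this class.

- With scalar latent variables, the Gibbs sampler has spectral gap at least $1/3$. With up to $k$ latent variables per group, the gap is at least $1/(12k+3)$.
- The global update can be replaced by a random walk Metropolis step. At a suitable step size, this retains a quarter of the gap obtained with exact marginal likelihoods.
- On an explicit model with $n$ groups and Gaussian random effects, partial non-centering, interweaving and location-scale Metropolis moves all have lag-one autocorrelation $1-\tilde O(n^{-1/2})$.

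## 2 GIBBS SAMPLING IN HIERARCHICAL MODELS

### 2.1 The posterior density

Let $\theta\in\mathbb R^p$ contain the global parameters, and let $x_i\in\mathbb R^{k_i}$ contain the latent variables of group $i$. Put $k=\max_i k_i$. Suppressing the data, the posterior is
$$
\pi(\theta,x)\propto\exp\Big\{-U_0(\theta)-\sum_{i=1}^nU_i(\theta,x_i)\Big\}.\tag{1}
$$
Its marginal is $\pi(\theta)\propto e^{-V(\theta)}$, where
$$
V=U_0-\sum_{i=1}^n\log Z_i,\qquad Z_i(\theta)=\int e^{-U_i(\theta,x_i)}\,dx_i .
$$
The integrals $Z_i$ are generally unavailable.

### 2.2 Centering and non-centering

A parameterization specifies a variable $v$, computed from $(\theta,x)$ and possibly some extra randomness. The associated Gibbs sampler draws $x$ given $\theta$, computes $v$, and draws $\theta$ given $v$.

For example, let $x_i\sim\mathcal N(\theta,1/a_i)$ be observed with Gaussian noise of variance $1/b_i$, under a flat prior. The marginal precision is $I=\sum_i a_ib_i/(a_i+b_i)$. Centering takes $v_i=x_i$ and has spectral gap $I/\sum_i a_i$. Non-centering takes $v_i=x_i-\theta$ and has gap $I/\sum_i b_i$. With two groups, $(a_1,b_1)=(M,1)$ and $(a_2,b_2)=(1,M)$, both gaps are below $2/M$. Partial non-centering takes $v_i=x_i-w_i\theta$, and gives independent draws when $w_i=a_i/(a_i+b_i)$.

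## 3 FRAMEWORK

### 3.1 Structure of the model

**Assumption 1.** The functions $U_0,\dots,U_n$ are lower semicontinuous and jointly convex in their arguments, with values in $(-\infty,\infty]$. The right side of (1) has a finite, positive integral.

Let $\Theta$ be the interior of $\{\theta:\pi(\theta)>0\}$. It has posterior probability one, and $0<Z_i<\infty$ on it. All conditional quantities below are defined for $\theta\in\Theta$.

### 3.2 Comparing parameterizations

The spectral gap of a $\pi$-reversible chain is the infimum of
$$
\frac{\tfrac12\,\mathbb E\{g(\theta')-g(\theta)\}^2}{\operatorname{Var}g(\theta)}
$$
over nonconstant $g\in L^2(\pi)$, where $\theta,\theta'$ are successive states at stationarity. The Gibbs operator $g\mapsto\mathbb E[\mathbb E(g\mid v)\mid\theta]$ is self-adjoint and positive semidefinite. Its norm on functions of mean zero is
$$
\sup_g\frac{\operatorname{Var}\mathbb E(g(\theta)\mid v)}{\operatorname{Var}g(\theta)},\tag{2}
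$$
and its gap is one minus this number (Liu et al., 1994).

We also use a local measure. Write $q(v\mid\theta)$ for the conditional density of $v$, and set
$$
J(\theta)=\operatorname{Cov}\big(\nabla_\theta\log q(v\mid\theta)\mid\theta\big).
$$
This is the missing information of Louis (1982). It is also the covariance of $\nabla_\theta\log\pi(\theta,v)$ as an unbiased estimator of $\nabla\log\pi(\theta)$.

### 3.3 The slice parameterization

**Scalar latent variables.** Let $\chi(\theta,x)$ be convex, with $x\in\mathbb R$. Define
$$
\psi(\theta)=\min_x\chi(\theta,x),\qquad
\rho(\theta,s)=\operatorname{length}\{x:\chi(\theta,x)\le\psi(\theta)+s\}.
$$
Given $x$ with density proportional to $e^{-\chi(\theta,x)}$, draw a relative height $y$ uniformly from $(0,e^{\psi(\theta)-\chi(\theta,x)})$. The density of $y$ is proportional to $\rho(\theta,-\log y)$ on $(0,1)$. Now set $u=\min(y,1-y)$. Its density on $(0,1/2)$ is proportional to
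$$
\widehat Z(\theta,u)=e^{-\psi(\theta)}\big\{\rho(\theta,-\log u)+\rho(\theta,-\log(1-u))\big\},\tag{3}
$$
and $\int_0^{1/2}\widehat Z\,du=\int e^{-\chi}\,dx$. When $k_i=1$, we take $\chi=U_i$ and $v_i=u$.

This is a change of variables. Place the slices at heights $u$ and $1-u$ end to end, and record the relative position of $(x,y)$ along them. That position and $u$ determine $(x,y)$. The position is uniform and independent of $(\theta,u)$, so it can be discarded.

**Vector latent variables.** When $k_i\ge2$, we first symmetrize. The Steiner symmetrization of $F$ in coordinate $j$ is
$$
(S_jF)(\theta,x)=\inf_{c\in\mathbb R}\max_{\pm}F(\theta,x_1,\dots,x_{j-1},c\pm x_j,x_{j+1},\dots).
$$
It is jointly convex, being a partial infimum of a convex function. On each line in direction $j$, it replaces the interval $\{F<h\}$ by a centered interval of the same length. It also preserves evenness in the other coordinates.

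Let $U_i^*$ be the lower semicontinuous hull of $S_{k_i}\cdots S_1U_i$. Taking the hull changes values only on the boundary of the domain. Thus $U_i^*$ is jointly convex, is even in each latent coordinate, and has the same $Z_i$ as $U_i$ on $\Theta$. For scalar groups we put $U_i^*=U_i$.

A draw $x_i$ can be converted into a draw $x_i^*$ from the density proportional to $e^{-U_i^*(\theta,\cdot)}$. Draw a level $h=U_i(\theta,x_i)+\operatorname{Exp}(1)$, and at each symmetrization subtract the midpoint of the current interval from coordinate $j$. These shears preserve the measure $e^{-h}\,dx\,dh$.

Write $x_i^*=r\omega$ with $|\omega|=1$. Apply the scalar construction to $r$, using
$$
\chi(\theta,r)=U_i^*(\theta,r\omega)-(k_i-1)\log r,\qquad r>0,\tag{4}
$$
and set $v_i=(\omega,u)$. Denote the resulting expression (3) by $\widehat Z_i(\theta,v_i)$.

**The sampler.** In both cases $q(v\mid\theta)=\prod_i\widehat Z_i(\theta,v_i)/Z_i(\theta)$. The unknown integrals therefore cancel:
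$$
\pi(\theta,v)\propto e^{-U_0(\theta)}\prod_{i=1}^n\widehat Z_i(\theta,v_i).\tag{5}
$$
One iteration draws each $x_i$ given $\theta$, computes $v_i$, and draws $\theta$ from (5) with $v$ fixed. The Metropolis version replaces the last draw by one Metropolis step.

### 3.4 Results

The next assumption is needed only for the statement that involves derivatives.

**Assumption 2.** The functions $U_0,U_1^*,\dots,U_n^*$ are finite and infinitely differentiable. The eigenvalues of their Hessians lie in $[a,b]$ for some $0<a\le b<\infty$.

Put $C_1=2$ and $C_k=12k+2$ for $k\ge2$. Appendix A contains all proofs.

**Proposition 1.** *Under Assumption 1, the slice parameterization has the following properties.*

*(i) If Assumption 2 also holds, then $J(\theta)\preceq C_k\nabla^2V(\theta)$ for every $\theta$.*

*(ii) For every $g\in L^2(\pi)$,*
$$
\operatorname{Var}\mathbb E(g(\theta)\mid v)\le\frac{C_k}{1+C_k}\operatorname{Var}g(\theta).
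$$

*(iii) Suppose $\theta-\Delta$ and $\theta+2\Delta$ lie in $\Theta$, and put*
$$
D=V(\theta+2\Delta)-V(\theta+\Delta)-V(\theta)+V(\theta-\Delta).
$$
*Then $\|q(\cdot\mid\theta+\Delta)-q(\cdot\mid\theta)\|_{\rm TV}\le\frac12\sqrt{C_kD}$.*

**Corollary 1.** *Under Assumption 1, the Gibbs sampler has spectral gap at least $1/3$ if $k=1$, and at least $1/(12k+3)$ in general. The law $\nu_t$ of $\theta$ after $t$ iterations satisfies*
$$
\chi^2(\nu_t\,\|\,\pi)\le\Big(\frac{C_k}{1+C_k}\Big)^{2t}\chi^2(\nu_0\,\|\,\pi).
$$

**Corollary 2.** *Suppose Assumption 1 holds, and that $V$ is twice continuously differentiable on $\mathbb R^p$ with Hessian eigenvalues in $[\mu,L]$, $\mu>0$. Use Gaussian random walk proposals with variance $\sigma^2=1/(16C_kLp)$ per coordinate. The gap of the Metropolis version is at least one quarter of the gap of the same Metropolis algorithm applied to the exact marginal. In particular, it is at least $c\mu/(kpL)$ for a universal $c>0$.*

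We next consider the established reparameterizations. For $p=k=1$, call each of the following an *affine move*.

- (a) A draw of $x$ given $\theta$.
- (b) A draw of $\theta$ given $(x_i-w_i\theta)_{i\le n}$, for any constants $w_i$.
- (c) A Metropolis–Hastings step that proposes $\theta'$ from any density $Q(\theta,\cdot)$ and sets $x_i'=T_i^{\theta,\theta'}(x_i)$. Here each $T_i^{\theta,\theta'}$ is an increasing affine map with inverse $T_i^{\theta',\theta}$.

Centering, non-centering, partial non-centering and interweaving are compositions of at most three affine moves. Type (c) covers Metropolis updates under any reparameterization $x_i=m_i(\theta)+s_i(\theta)v_i$ with $s_i>0$. This includes those based on the exact conditional means and variances.

**Proposition 2.** *For every sufficiently large $n$, there is a model satisfying Assumption 1, with $p=k=1$ and Gaussian random effects, on which every composition of $m$ affine moves satisfies*
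$$
\operatorname{Corr}(\theta,\theta')\ge1-c'm^2\frac{(\log n)^{5/2}}{\sqrt n}
$$
*at stationarity. The constant $c'$ is universal.*

### 3.5 Observations on results

The bounds in Proposition 1 do not involve $n$, $p$, $a$ or $b$. Corollary 2 involves only the conditioning of the marginal posterior. The joint posterior may be nonsmooth or arbitrarily ill conditioned. If the conditional laws of each $x_i$ are translates of one another, as in Gaussian models, then $v$ is independent of $\theta$ and the Gibbs gap equals one.

For a scalar group, evaluating (3) takes one line minimization and four root searches. For a vector group, expanding the symmetrizations gives five convex programs in $2^{k_i}$ variables. Thus one evaluation of (5) costs $O(n)$ convex programs, whose size is exponential in $k$. We treat their solutions, and the draws of $x_i$ given $\theta$, as exact.

The density (5) need not be log-concave in $\theta$, so an exact draw may be difficult for large $p$. Corollary 2 needs only pointwise evaluations of it.

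### 3.6 Insights on the slice parameterization

Consider a smooth scalar factor $U_i(\theta,x)=F(x-\theta)+G(x)$, where $F$ comes from the prior and $G$ from the likelihood. As $\theta$ changes, an endpoint of a slice moves with velocity
$$
\frac{\delta F'}{\delta F'+\delta G'}\in[0,1],
$$
where $\delta$ denotes the increment from the conditional mode to that endpoint. Velocity zero is centering, and velocity one is non-centering. Each endpoint therefore selects its own degree of non-centering. The bulk of a density can follow $\theta$ while a distant constraint stays in place, which an affine map cannot achieve.

The pairing of heights serves a separate purpose. Convexity controls the absolute change in the length of a slice, whereas information depends on the relative change. A slice near the mode may be very short. Two complementary slices always have a combined length at least equal to the average slice length.

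### 3.7 Related work

Papaspiliopoulos et al. (2003) derive the optimal partial non-centering for Gaussian models. Zanella and Roberts (2021) obtain exact rates and optimal centerings for Gaussian multilevel models. Yu and Meng (2011) bound the rate of interweaving by the rates of its two components and a maximal correlation, all of which depend on the model.

Beyond the Gaussian case, Papaspiliopoulos and Roberts (2008) and Awadelkarim et al. (2026) study geometric ergodicity. Ascolani and Zanella (2024) prove that mixing times stay bounded as $n\to\infty$ for a fixed regular model with randomly generated data. Ascolani et al. (2024) give nonasymptotic rates in terms of a condition number. Johndrow et al. (2019) prove slow mixing of standard data augmentation for imbalanced data, and Proposition 2 uses a similar rare-event mechanism. We know of no earlier integration-free parameterization with a gap that is uniform under Assumption 1, even for $p=k=1$.

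Exact conditional quantiles would give independence, but they require the integrals $Z_i$. Even for univariate convex integrands, the worst-case cost of quadrature is polynomial in the reciprocal accuracy (Novak and Petras, 1994), while the cost of bisection is logarithmic. Correlated pseudo-marginal methods estimate the integrals with a number of samples per group that grows with $n$ (Deligiannidis et al., 2018). Our sampler can be viewed as an auxiliary pseudo-marginal scheme in the sense of Murray and Graham (2016), with one antithetic pair per group.

The height variable comes from slice sampling (Neal, 2003). Coordinates based on the depth below the mode appear in implicit sampling (Chorin and Tu, 2009). Our passage from a covariance bound to a global inequality is a two-scale argument in the spirit of Grunewald et al. (2009). Lemma 2 uses the variational approach to marginals of Ball et al. (2003) and the treatment of coordinate symmetries of Klartag (2009). It is a functional analogue of the local logarithmic Brunn–Minkowski inequality for unconditional bodies (Kolesnikov and Milman, 2022).

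## 4 EXAMPLES

### 4.1 Generalized linear mixed models

Take a log-concave prior, a fixed covariance matrix $\Sigma$, and
$$
U_i(\theta,x_i)=\tfrac12x_i^\top\Sigma^{-1}x_i+\sum_j\ell_{ij}(a_{ij}^\top\theta+b_{ij}^\top x_i).
$$
The losses $\ell_{ij}$ are convex for logistic, probit, Poisson, quantile and censored Gaussian regression. Assumption 1 then holds whenever the posterior is proper.

For random intercepts, Corollary 1 gives a gap of at least $1/3$ for every design, every pattern of group sizes and every degree of class imbalance. The same bound holds for crossed random intercepts, if one factor supplies the $x_i$ and the others are included in $\theta$.

### 4.2 Interval-censored observations

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Choose $t>0$ with $\varphi(t)=n^{-1/2}$, and give $\theta$ the uniform prior on $[-1/t,1/t]$. Let $x_i\sim\mathcal N(\theta,1)$, and suppose we observe only that every $x_i$ lies in $[-t,t]$.

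This is the model in Proposition 2. Up to logarithms, the posterior standard deviation is at least $n^{-1/4}$, while affine moves travel at most $n^{-1/2}$. Under the slice parameterization, the lag-one autocorrelation of the Gibbs sampler is at most $2/3$.

## 5 CONCLUSION AND FUTURE RESEARCH

One parameterization suffices for all jointly log-concave two-level models. Its Gibbs spectral gap is bounded below in terms of the number of latent variables per group alone. Affine moves cannot provide this guarantee.

Three extensions remain open. Unknown variance components usually violate joint log-concavity, so our results treat them as fixed. A construction with cost polynomial in $k$ would cover large latent blocks. Finally, deeper hierarchies need a further idea, because (3) does not preserve log-concavity and so cannot simply be applied level by level.

## A PROOFS

Sections A.1–A.3 use Assumption 2, and Section A.4 removes it. In the two lemmas we fix a group and drop its index. We restrict $\theta$ to a line with unit speed, so that it is scalar, and write $I=-(\log Z)''$. Subscripts denote partial derivatives.

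### A.1 Information in the height

**Lemma 1.** *Let $\chi$ be a scalar factor $U_i$, or the function (4) for a fixed $\omega$, and let $Z(\theta)=\int e^{-\chi(\theta,x)}dx$. Under Assumption 2, the Fisher information of $u$ about $\theta$ is at most $2I$.*

*Proof.* **Regularity.** In both cases $\chi$ is smooth and jointly convex, with $\chi_{xx}\ge a$ and $|\chi_{\theta x}|\le b$. It tends to infinity at both ends of its domain in $x$. By the implicit function theorem, the mode $\hat x$, the minimum $\psi$ and the endpoints $x_\pm$ of each slice of positive depth are smooth.

Since $\psi'=\chi_\theta(\theta,\hat x)$, differentiating $\chi(\theta,x_\pm)=\psi(\theta)+s$ at fixed $s$ gives
$$
|\partial_\theta x_\pm|=\frac{|\chi_\theta(\theta,x_\pm)-\chi_\theta(\theta,\hat x)|}{|\chi_x(\theta,x_\pm)|}\le\frac ba .
$$
Together with strong convexity, this yields
$$
|\rho_\theta|\le2b/a,\qquad 0\le\rho\le2\sqrt{2s/a}.\tag{A1}
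$$

Write $\langle F\rangle=\int_0^\infty e^{-s}F(s)\,ds$ and $A=\langle\rho\rangle$. Then
$$
Z=e^{-\psi}A,\qquad A'=\langle\rho_\theta\rangle,\qquad\langle\rho_s\rangle=A .
$$
The last identity uses $\rho(\theta,0)=0$. Dominated convergence shows that $Z$, and hence $A$, is twice continuously differentiable.

**Concavity.** The set $\{(\theta,h,x):\chi(\theta,x)\le h\}$ is convex. The length $R(\theta,h)$ of its sections is therefore jointly concave on $\{h>\psi(\theta)\}$. We have $\rho(\theta,s)=R(\theta,\psi(\theta)+s)$. Define
$$
\alpha=\psi''\rho_s-\rho_{\theta\theta},\qquad\beta=-\rho_{ss}.
$$
In the basis $(1,\psi'),(0,1)$, the quadratic form $-\nabla^2R$ has diagonal entries $\alpha,\beta$ and off-diagonal entry $-\rho_{\theta s}$. Hence
$$
\alpha\ge0,\qquad\beta\ge0,\qquad\rho_{\theta s}^2\le\alpha\beta.\tag{A2}
$$

By Tonelli's theorem,
$$
A'(\theta+\tau)-A'(\theta)=\int_\theta^{\theta+\tau}\big(\psi''A-\langle\alpha\rangle\big).
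$$
Divide by $\tau$ and let $\tau\downarrow0$. Fatou's lemma gives $A''\le\psi''A-\langle\alpha\rangle$. Since $I=\psi''-A''/A+(A'/A)^2$,
$$
A^2I\ge A\langle\alpha\rangle+\langle\rho_\theta\rangle^2.\tag{A3}
$$

**Variation of the slice lengths.** For $r<t$, (A2) and the Cauchy–Schwarz inequality give
$$
\{\rho_\theta(\theta,t)-\rho_\theta(\theta,r)\}^2\le\langle\alpha\rangle\int_r^te^s\beta(s)\,ds .
$$
Integrate against $e^{-r-t}$ over $0<r<t$. The left side becomes $\langle\rho_\theta^2\rangle-\langle\rho_\theta\rangle^2$. The region $r<s<t$ has mass $(1-e^{-s})e^{-s}$, so the right side becomes $\langle\alpha\rangle$ times
$$
\int_0^\infty(1-e^{-s})\beta(s)\,ds=\int_0^\infty e^{-t}\int_t^\infty\beta(s)\,ds\,dt\le\langle\rho_s\rangle=A .
$$
Here we used $\rho_s\ge0$. Combining this with (A3),
$$
\langle\rho_\theta^2\rangle\le A^2I.\tag{A4}
$$

**Pairing the heights.** Put $s_1=-\log u$, $s_2=-\log(1-u)$ and $B=\rho(\theta,s_1)+\rho(\theta,s_2)$. The density of $u$ is $B/A$.

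As a function of $s$, $\rho$ is increasing, concave and zero at the origin, so it is subadditive. Also $s_1+s_2\ge\log4>1$. Using Jensen's inequality in the last step,
$$
B\ge\rho(\theta,s_1+s_2)\ge\rho(\theta,1)\ge A .
$$
The Fisher information of $u$ is the variance of $B_\theta/B$. It is therefore at most
$$
\int_0^{1/2}\frac{B_\theta^2}{AB}\,du
\le\frac2{A^2}\int_0^{1/2}\big\{\rho_\theta(\theta,s_1)^2+\rho_\theta(\theta,s_2)^2\big\}\,du
=\frac{2\langle\rho_\theta^2\rangle}{A^2}\le2I.\qquad\square
$$

### A.2 Information in the direction

**Lemma 2.** *Under Assumption 2, for a group of dimension $d\ge2$, the Fisher information $J_\omega$ of $\omega$ about $\theta$ is at most $4dI$.*

*Proof.* Write $U=U_i^*$. Expectations refer to the density $e^{-U(\theta,x)}/Z(\theta)$ at a fixed $\theta$, and $\nabla$ acts on $x$. Put $S=\mathbb EU_\theta-U_\theta$. Differentiation under the integral gives
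$$
I=\mathbb EU_{\theta\theta}-\mathbb ES^2,\qquad J_\omega=\|\mathbb E(S\mid\omega)\|_2^2 .
$$

Let $\mathcal Lg=\nabla U\cdot\nabla g-\sum_jg_{jj}$. For a smooth, strongly convex potential, the set $\{\mathcal Lg:g\in C_c^\infty\}$ is dense among the square-integrable functions of mean zero (Cordero-Erausquin et al., 2004, Lemma 3). Given $\eta>0$, choose $g\in C_c^\infty$ with $\|S-\mathcal Lg\|_2\le\eta$.

Both $S$ and $\mathcal L$ are invariant under changes of sign of the coordinates. Averaging over these changes does not increase the error. We may therefore take $g$ to be even in every coordinate.

Integration by parts gives
$$
\mathbb E(S\,\mathcal Lg)=-\mathbb E(\nabla U_\theta\cdot\nabla g),\qquad
\mathbb E(\mathcal Lg)^2=\mathbb E\|\nabla^2g\|_F^2+\mathbb E(\nabla g^\top\nabla^2U\,\nabla g).
$$
Joint convexity gives $U_{\theta\theta}+2\nabla U_\theta\cdot\nabla g+\nabla g^\top\nabla^2U\,\nabla g\ge0$. Expanding $\mathbb E(S-\mathcal Lg)^2\le\eta^2$ now yields
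$$
\sum_j\mathbb Eg_{jj}^2\le\mathbb E\|\nabla^2g\|_F^2\le I+\eta^2.\tag{A5}
$$

Since $g_j$ is odd in $x_j$, the ratio $r_j=g_j/x_j$ is smooth and compactly supported. Another integration by parts gives
$$
\mathbb E(x_jU_jr_j^2)=\mathbb E\,\partial_j(x_jr_j^2)=\mathbb E(2r_jg_{jj}-r_j^2)\le\mathbb Eg_{jj}^2.\tag{A6}
$$

The weights $x_jU_j$ are nonnegative, because $U$ is even and convex in $x_j$. Integration by parts along a ray gives $\mathbb E(\sum_jx_jU_j\mid\omega)=d$. Since $\nabla U\cdot\nabla g=\sum_jx_jU_jr_j$, the Cauchy–Schwarz inequality implies
$$
\{\mathbb E(\nabla U\cdot\nabla g\mid\omega)\}^2\le d\,\mathbb E\Big(\sum_jx_jU_jr_j^2\,\Big|\,\omega\Big).
$$
By (A5) and (A6), the expectation of the left side is at most $d(I+\eta^2)$. By (A5), the same bound holds for $\mathbb E(\sum_jg_{jj})^2$. Thus
$$
\sqrt{J_\omega}\le\eta+\|\mathbb E(\mathcal Lg\mid\omega)\|_2\le\eta+2\sqrt{d(I+\eta^2)}.
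$$
Let $\eta\downarrow0$. $\square$

### A.3 Proposition 1 under Assumption 2

*Part (i).* For a scalar group, Lemma 1 bounds the information of $v_i$ by $2I$.

For a group of dimension $d\ge2$, let $Z(\theta,\omega)$ be the integral of $e^{-\chi}$ for the function (4), and put $I_\omega=-\partial_\theta^2\log Z(\theta,\omega)$. Differentiating $Z(\theta)=\int Z(\theta,\omega)\,d\omega$ twice gives $\mathbb EI_\omega=I+J_\omega$. By the chain rule for Fisher information and the two lemmas, the information of $(\omega,u)$ is at most
$$
J_\omega+2\,\mathbb EI_\omega=2I+3J_\omega\le(12d+2)I .
$$

These bounds hold along every line, and in particular they show that $I\ge0$. The $v_i$ are independent given $\theta$, so their information matrices add. Since $U_0$ is convex,
$$
J\preceq-C_k\sum_i\nabla^2\log Z_i\preceq C_k\nabla^2V .
$$

*Part (ii).* We use the inequality of Brascamp and Lieb (1976, Theorem 4.1). If $V$ is twice continuously differentiable with positive definite Hessian, then every bounded, continuously differentiable $G$ satisfies
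$$
\operatorname{Var}_\pi G\le\mathbb E_\pi\big[\nabla G^\top(\nabla^2V)^{-1}\nabla G\big].
$$
It applies here because $\nabla^2V\succeq\nabla^2U_0\succ0$.

Let $h(v)$ be bounded and measurable, and put $G(\theta)=\mathbb E(h\mid\theta)$. The bounds (A1) allow differentiation under the integral. For any vector $\xi$, the Cauchy–Schwarz inequality and part (i) give
$$
(\xi^\top\nabla G)^2=\operatorname{Cov}(h,\xi^\top\nabla_\theta\log q\mid\theta)^2\le C_k\operatorname{Var}(h\mid\theta)\,\xi^\top\nabla^2V\,\xi .
$$
Taking $\xi=(\nabla^2V)^{-1}\nabla G$ shows that $\nabla G^\top(\nabla^2V)^{-1}\nabla G\le C_k\operatorname{Var}(h\mid\theta)$. Hence
$$
\operatorname{Var}G\le C_k\,\mathbb E\operatorname{Var}(h\mid\theta)=C_k(\operatorname{Var}h-\operatorname{Var}G).
$$
For bounded $g(\theta)$ we have $\operatorname{Cov}(g,h)=\operatorname{Cov}(g,G)$, and therefore
$$
\operatorname{Cov}(g,h)^2\le\frac{C_k}{1+C_k}\operatorname{Var}g\,\operatorname{Var}h.\tag{A7}
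$$
Taking $h=\mathbb E(g\mid v)$ proves (ii) for bounded $g$. It extends to $L^2(\pi)$ by density.

*Part (iii).* Put $f(t)=V(\theta+t\Delta)$. By the Cauchy–Schwarz inequality and part (i), the total variation distance is at most
$$
\frac12\int_0^1\sqrt{\Delta^\top J(\theta+t\Delta)\Delta}\,dt\le\frac12\sqrt{C_k\{f'(1)-f'(0)\}}.
$$
Convexity gives $f'(1)\le f(2)-f(1)$ and $f'(0)\ge f(0)-f(-1)$. Thus $f'(1)-f'(0)\le D$. $\square$

### A.4 Removing Assumption 2

The law of $(\theta,v)$ depends only on $U_0,U_1^*,\dots,U_n^*$, and these functions also satisfy Assumption 1. For each such function $F$, form the Moreau envelope
$$
F^{[m]}(z)=\min_y\{F(y)+m|z-y|^2/2\}.
$$
It is convex, has an $m$-Lipschitz gradient, and increases pointwise to $F$.

Convolve it with a smooth radial probability density supported in the ball of radius $1/m$, and add $|z|^2/m$. The result $F_m$ has the same sign symmetries as $F$. Its Hessian eigenvalues lie in $[2/m,m+2/m]$, and
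$$
0\le F_m(z)-F^{[m]}(z)\le(1/2+|z|^2)/m .
$$
Symmetrization leaves a convex function unchanged if it is already even in each latent coordinate. Thus the approximating models satisfy Assumption 2.

We need the following convergence fact. Suppose lower semicontinuous convex functions $G_m$ increase to $G$, where $0<\int e^{-G}<\infty$. Suppose also that $H_m\ge G_m$ and $H_m\to G$ pointwise.

The sublevel sets of $G$ are compact. The closed convex sets $\{G_m\le\min G+1\}$ decrease to one of them. They are eventually bounded, since otherwise they would meet a large sphere in nested, nonempty compact sets. By convexity, some $G_{m_0}$ therefore grows at least linearly. This has three consequences.

1. Dominated convergence gives $\int e^{-H_m}\to\int e^{-G}$.
2. Nested compact sublevel sets give $\min G_m\to\min G$, and hence $\inf H_m\to\min G$.
3. In one dimension, the lengths of $\{H_m\le\inf H_m+s\}$ converge to that of $\{G\le\min G+s\}$ for each $s>0$. Indeed, these sets are eventually uniformly bounded. Their indicators converge outside $\{G=\min G+s\}$, which has at most two points.

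Apply this fact to the total potential, to each $U_i^*(\theta,\cdot)$, and to each function (4), for $\theta\in\Theta$. It applies to (4) in every direction, because $U_i^*(\theta,\cdot)$ is finite near the origin and grows at least linearly. We obtain convergence of the normalizing constants, of $V(\theta)$, and of each $\widehat Z_i(\theta,v_i)$.

By Scheffé's lemma, the laws of $(\theta,v)$ converge in total variation. So do the laws of $v$ given $\theta$, for each $\theta\in\Theta$. Inequality (A7) for bounded $g,h$ and part (iii) both pass to the limit. Part (ii) follows from (A7) as before. $\square$

### A.5 The corollaries

Corollary 1 follows from (2) and Proposition 1(ii), by applying the Gibbs operator to $d\nu_0/d\pi-1$.

For Corollary 2, let $\gamma$ be the density of the proposal increment. The Metropolis chain for the exact marginal has Dirichlet form $\mathcal E(g)=\int\gamma(\Delta)\mathcal E_\Delta(g)\,d\Delta$, where
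$$
\mathcal E_\Delta(g)=\frac12\int\{g(\theta+\Delta)-g(\theta)\}^2\min\{\pi(\theta),\pi(\theta+\Delta)\}\,d\theta .
$$
Our chain is also reversible. Its Dirichlet form replaces the minimum by
$$
\int\min\{\pi(\theta)q(v\mid\theta),\ \pi(\theta+\Delta)q(v\mid\theta+\Delta)\}\,dv.\tag{A8}
$$

Put $\delta^2=1/(2C_kL)=8p\sigma^2$. Since $D\le2L|\Delta|^2$, Proposition 1(iii) bounds the total variation distance by $1/2$ when $|\Delta|\le\delta$. For these increments, (A8) is at least half of $\min\{\pi(\theta),\pi(\theta+\Delta)\}$.

It remains to control longer increments. Log-concavity gives $\pi(\theta+\Delta)\ge\min\{\pi(\theta),\pi(\theta+2\Delta)\}$. Splitting a jump at its midpoint then shows that $\mathcal E_{2\Delta}\le4\mathcal E_\Delta$. Also $\gamma(2\Delta)\le e^{-3p}\gamma(\Delta)$ when $|\Delta|>\delta/2$. Consequently,
$$
\int_{|\Delta|>\delta}\gamma(\Delta)\mathcal E_\Delta\,d\Delta
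=2^p\int_{|\Delta|>\delta/2}\gamma(2\Delta)\mathcal E_{2\Delta}\,d\Delta
\le4\cdot2^pe^{-3p}\,\mathcal E\le\mathcal E/2 .
$$
Our Dirichlet form is therefore at least $\mathcal E/4$.

Under the stated conditions on $V$, Andrieu et al. (2024, Theorem 1) show that the exact chain has gap at least $c_0\mu\sigma^2e^{-2Lp\sigma^2}$, with $c_0>0$ universal. Substituting $\sigma^2$ completes the proof. $\square$

### A.6 Proposition 2

Use the model of Section 4.2. Constants $c,c'$ are universal and may change from line to line.

Let $P_\theta$ be $\mathcal N(\theta,1)$ conditioned on $[-t,t]$, with normalizer $Z(\theta)=\Phi(t-\theta)-\Phi(-t-\theta)$. We have $t\asymp\sqrt{\log n}$ and, for $|\theta|\le1/t$, $\varphi(t\pm\theta)\asymp n^{-1/2}$. Hence $Z=1-O(n^{-1/2})$, and the density of $P_\theta$ is at least $cn^{-1/2}$ on its support.

**Posterior variance.** Direct differentiation gives $|Z'|\le c'n^{-1/2}$ and $|Z''|\le c'tn^{-1/2}$. Thus $V''\le c't\sqrt n$ inside the prior interval. Since $V$ is even and convex, $\max\pi=\pi(0)\le c'(t\sqrt n)^{1/2}$. A density bounded by $M$ has variance at least $1/(12M^2)$, so
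$$
\operatorname{Var}\theta\ge\frac{c}{\sqrt{n\log n}}.\tag{A9}
$$

**Affine images are distinguishable.** Let $\delta=K\log n/\sqrt n$, with $K$ a large constant. Suppose $|\theta-\theta'|\ge\delta$. Let $T$ be increasing and affine, and let $P$ be the image of $P_\theta$ under $T$.

Write $\mathcal A(P,P')=\int\sqrt{dP\,dP'}$, and recall that $\mathcal A^2\le1-\|P-P'\|_{\rm TV}^2$. We claim that
$$
\mathcal A(P,P_{\theta'})\le1-\frac{2\log n}{n}.\tag{A10}
$$
There are three cases.

1. *The slope of $T$ is outside $[1/2,2]$.* The two untruncated Gaussians are at total variation distance at least $c$. Truncation changes this by $O(n^{-1/2})$, so (A10) holds.

2. *The slope is in $[1/2,2]$, and $T$ moves $t$ or $-t$ by at least $\delta/2$.* One support contains an interval of length $\delta/2$ outside the other. That interval has mass at least $c\delta n^{-1/2}$. The Cauchy–Schwarz inequality gives $\mathcal A^2\le1-cK\log n/n$, which implies (A10) for large $K$.

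3. *The map $T$ moves both endpoints by less than $\delta/2$.* Then $|T(\theta)-\theta|<\delta/2$, so $|T(\theta)-\theta'|>\delta/2$. The half-line $(-\infty,T(\theta)]$ has probability $1/2+O(n^{-1/2})$ under $P$ and $\Phi(T(\theta)-\theta')+O(n^{-1/2})$ under $P_{\theta'}$. The total variation distance is at least $c\delta$, which again implies (A10).

Affinity is multiplicative over independent coordinates. For any choice of the $n$ maps, the affinity $\mathcal A_n(\theta,\theta')$ of the two product laws is therefore at most $n^{-2}$.

**Size of one move.** A move of type (a) leaves $\theta$ unchanged.

For type (c), the inequality $\min(y,z)\le\sqrt{yz}$ bounds the stationary density of accepted pairs $(\theta,\theta')$ by
$$
\sqrt{\pi(\theta)Q(\theta,\theta')\,\pi(\theta')Q(\theta',\theta)}\;\mathcal A_n(\theta,\theta').
$$
The square root integrates to at most one. A jump of length at least $\delta$ thus has probability at most $n^{-2}$.

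For type (b), put $z_i=x_i-w_i\theta$. The density $\pi(\cdot\mid z)$ is log-concave. Integrating it between $\theta$ and $\theta'$ and applying Jensen's inequality gives
$$
|\theta-\theta'|\sqrt{\pi(\theta\mid z)\pi(\theta'\mid z)}\le1 .
$$
The stationary density of $(\theta,\theta')$ is therefore
$$
\int\pi(z)\pi(\theta\mid z)\pi(\theta'\mid z)\,dz\le\frac{\sqrt{\pi(\theta)\pi(\theta')}}{|\theta-\theta'|}\,\mathcal A_n(\theta,\theta'),
$$
where the maps are $T_i(x)=x+w_i(\theta'-\theta)$.

For large $n$, the prior interval has length at most one, so $\int\sqrt\pi\le1$. Every affine move hence satisfies $\mathbb E(\theta'-\theta)^2\le\delta^2+n^{-2}$.

**Composition.** Each move preserves the posterior. By the triangle inequality in $L^2$, a composition of $m$ moves satisfies $\mathbb E(\theta'-\theta)^2\le m^2(\delta^2+n^{-2})$. With (A9),
$$
1-\operatorname{Corr}(\theta,\theta')=\frac{\mathbb E(\theta'-\theta)^2}{2\operatorname{Var}\theta}\le c'm^2\frac{(\log n)^{5/2}}{\sqrt n}.\qquad\square
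$$
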